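# A Round–Cost Tradeoff for Topology-aware Set Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the topology-aware model of massively parallel computation, compute nodes communicate through routers that only forward data, and a round costs as much as its most congested link. Hu, Koutris and Blanas intersect two sets of total size $N$ on any symmetric tree $G=(V,E)$ in one round, within a factor $O(\log N\log|V|)$ of the optimal cost in bits. We ask how far more rounds can lower this factor.

We construct a fat tree on which, for every fixed $d\ge1$, protocols with $2d$ rounds lose a factor $\Omega((\log N)^{1/d})$, and protocols with $2d+1$ rounds lose a factor $\Omega((\log N/\log\log N)^{1/d})$. A constant factor requires $\Omega(\log\log N)$ rounds, whereas $O(\log^*N)$ rounds suffice on a single link. The lower bounds are unconditional. They allow arbitrary randomized encodings and hold even when the sets share at most one element. We match the fixed-round bounds on all symmetric trees, for sets of equal size over a polynomial domain, when $N$ exceeds a fixed power of the number of compute nodes. The match holds for arbitrary intersections up to four rounds, and for intersections of size at most $N^{0.99}$ with any fixed number of rounds.

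## 1 Introduction

A massively parallel algorithm is judged by how much it communicates and by how often it synchronizes. The MPC model [2] studies these two resources on a uniform network. Blanas, Koutris and Sidiropoulos [4] proposed a model in which the network is a graph with bandwidths on its links, and only some of its nodes can compute.

Hu, Koutris and Blanas [10] showed that on symmetric trees the two resources are hardly in conflict. Their constant-round protocols for the cartesian product of equal-size sets and for sorting large inputs are within a constant factor of optimal when cost is counted in tuples. For set intersection they count bits, and their one-round protocol is within $O(\log N\log|V|)$ of a lower bound that holds for any number of rounds.

Two-party communication complexity suggests that a few more rounds should remove almost all of this gap. On a single link, $O(r)$ rounds reduce the overhead to the iterated logarithm $\log^{(r)}N$, and $O(\log^*N)$ rounds make it constant [6]. For disjointness this rate is optimal [14]. To our knowledge, no stronger obstacle was known on any symmetric tree. We show that trees behave very differently: with any fixed number of rounds, a power of $\log N$ remains.

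| # Rounds | Factor lost on our fat tree | Matched for |
|---|---|---|
| 1 or 2 | $\Omega(\log N)$ | all intersections |
| 3 | $\Omega(\log N/\log\log N)$ | all intersections |
| 4 | $\Omega(\sqrt{\log N})$ | all intersections |
| $2d$, for fixed $d$ | $\Omega((\log N)^{1/d})$ | intersections of size $\le N^{0.99}$ |
| $2d+1$, for fixed $d$ | $\Omega((\log N/\log\log N)^{1/d})$ | intersections of size $\le N^{0.99}$ |

*Table 1: Cost relative to the optimum with unlimited rounds. The matching protocols work on every symmetric tree with compute nodes $V_C$, for two sets of equal size, a domain of size $N^{O(1)}$, and $N\ge(3|V_C|)^{16}$.*

***Our contributions.*** Table 1 lists the bounds. The main result is the lower bound.

**Lower Bound** (Section 3). One binary fat tree, with the data spread evenly over its leaves, is hard for every number of rounds. The cut bound of [10] is tight on this tree, so the loss comes entirely from limiting the rounds. A second round gains nothing, and a constant factor needs $\Omega(\log\log N)$ rounds.

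The reason is that the links near the root can carry only a few bits per element. Such a short summary is informative only if it describes a large part of a set. Routers cannot merge summaries, so the leaves must build them over several rounds. It then takes about as many rounds for news of a possible match to return to a node that knows the element in full. Our proof shows that every protocol suffers both delays, whatever its messages encode.

**Matching Algorithms** (Section 4). We give protocols that follow this up-and-down pattern. They determine the optimum on the hard tree and show that the lower bound is tight in the cases of Table 1. In particular, under the assumptions of the table, the factor $\log|V|$ in [10] can be removed, while the factor $\log N$ survives even a second round.

## 2 The Computational Model

We use the model of [4, 10], with the details that a lower bound in bits needs. Logarithms are in base 2, and $x_+=\max\{x,0\}$.

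***Network Model.*** The network is a tree $G=(V,E)$ whose leaves are the compute nodes $V_C$. Each link $e$ has the same bandwidth $w_e$ in both directions. The sets $R$ and $S$ come from a domain of size $N^{O(1)}$, where $N=|R|+|S|$. Each set is partitioned among the compute nodes, and node $v$ holds $N_v=|R_v|+|S_v|$ elements. A protocol knows the tree, the bandwidths and all these cardinalities.

***Computation.*** In each round, a compute node sends packets that depend on its input, on shared random coins $\omega$, and on the packets it received in earlier rounds. A packet is a self-delimiting bit string. Its header gives the round, the sender and a set of recipients, and its payload is arbitrary. Routers forward and replicate packets but do not alter them. A protocol is correct if, on every input, the union of the nodes' outputs equals $R\cap S$ with probability at least $2/3$.

***Cost Model.*** A packet is charged once on each link that separates its sender from a recipient. The cost $\mathsf{cost}_t$ of round $t$ is the maximum, over links and directions, of the bits carried divided by the bandwidth. The cost of a protocol is the maximum over inputs of $\mathbb E\sum_t\mathsf{cost}_t$.

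### 2.1 The Hard Topology

Let $F_h$ be the complete binary tree with $p=2^h$ leaves, and let $N=p^{20}$. The link above a vertex of depth $k\in\{1,\dots,h\}$ has bandwidth
$$w_k=k\cdot N/2^k .$$
Each leaf in the left half holds $N/p$ elements of $R$, and each leaf in the right half holds $N/p$ elements of $S$. The domain is $[2N^4]$. The lower bound of [10, Theorem 1] is $\Omega(1)$ on $F_h$, and Theorem 2(c) below gives a protocol of cost $O(1)$. Costs on $F_h$ are therefore ratios to the optimum, up to a constant.

**Remark.** The hardness does not come from our conventions. If each node uses at most $p^2$ recipient sets per round, headers take $O(p^4\log N)$ bits per round, while every bandwidth exceeds $p^{19}$. Also, an $r$-round cost bound $g$ that holds with probability $1-1/(rp)$ gives expected cost at most $2g$: a leaf stays silent whenever it would send more than $gw_h$ bits in a round. The proof tolerates the additional error $1/(rp)$.

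## 3 Lower Bound for the Fat Tree

Define $\varphi_1=\log N$ and, for $d\ge1$,
$$\varphi_{2d}=(\log N)^{1/d},\qquad \varphi_{2d+1}=(\log N/\log\log N)^{1/d}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $h$ and all $r\ge1$. Every $r$-round protocol for set intersection on $F_h$, even under the promise $|R\cap S|\le1$, has cost at least $c\,\varphi_r/r-1$. If $r\ge2$, its cost is also at least $c\,(\log N)^{1/(r-1)}-1$. In particular, cost $O(1)$ requires $\Omega(\log\log N)$ rounds.*

Fix such a protocol, and let $g$ be one plus its cost. Because of the promise, we may assume that each node outputs at most one element. On inputs outside the promise, nodes follow the same rules and stay silent where the rules are undefined. All constants in this section are absolute.

### 3.1 The Input Distribution

Let $U=N^4$ and $\beta=N/(2pU)$. Each leaf *draws* each value of $[U]$ independently with probability $\beta$, and $X$ denotes all the draws. A leaf pads its draws to exactly $N/p$ elements with private values outside $[U]$. If it drew more than $N/p$ values, it keeps the smallest ones.

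Let $\mathcal E$ be the event that no leaf draws too many values and no value is drawn twice. Then
$$\Pr[\neg\mathcal E]\le pe^{-N/(6p)}+U(p\beta)^2/2\le N^{-2}.$$
On $\mathcal E$ the input is legal and $R\cap S=\emptyset$. Hence the numbers $g_t=\mathbb E[\mathsf{cost}_t\mathbf 1_{\mathcal E}]$ sum to at most $g$.

We write $H(\cdot)$ for entropy in nats conditioned on $\omega$. If $M$ is a list of packets from the execution, of total length $|M|$, then
$$H(M)=O\big(\mathbb E[|M|\mathbf 1_{\mathcal E}]+1\big).\tag{1}$$
Indeed, on $\mathcal E$ we encode the list itself. Otherwise we encode the padded input, which takes $O(N\log N)$ bits.

***Clusters.*** A *cluster* of depth $k\ge1$ is the set of leaves below a vertex of depth $k$. For a cluster $C$, let $X_C$ be its draws, and let $\bar C$ be the half of the tree that does not contain $C$.

We follow a single value $J$, uniform in $[U]$ and independent of $(X,\omega)$. Let $X^i$ record which leaves drew the value $i$, and put $\Gamma=(\omega,J,X^{<J})$. Let $A_C$ be the event that some leaf of $C$ drew $J$, and let $\pi_C=\Pr[A_C]$. For $C$ of depth $k$ we have $U\pi_C\ge U|C|\beta/2=N/2^{k+2}$. Define
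$${\Pr}_C=\Pr[\,\cdot\mid A_C],\qquad {\Pr}^*_C=\Pr[\,\cdot\mid A_C\cap A_{\bar C}],$$
and let $\mathbb E_C$ denote expectation under $\Pr_C$. Under $\Pr_C$, the value $J$ is a typical element of $C$. Under $\Pr_C^*$, it is a common element of $R$ and $S$.

Below, $T$ and $M$ are always functions of $(X,\omega)$. The evidence that $T$ gives for $A_C$ is
$$a_C(T)=\Pr[A_C\mid\Gamma,T]/\pi_C .$$
It has mean 1, and it equals 1 when $T$ is empty. For any function $f$ of $(\Gamma,T)$ we have $\mathbb E_Cf=\mathbb E[a_C(T)f]$.

Let $C$ range over the subclusters of a cluster $D$ at a fixed depth. As measures,
$$\operatorname{avg}_C{\Pr}_C\ \ge\ \frac{\pi_D}{\sum_C\pi_C}{\Pr}_D\ \ge\ (1-p\beta){\Pr}_D ,$$
and the same holds for the starred measures. Since $p\beta\le N^{-3}$, it follows that
$$\|\operatorname{avg}_C{\Pr}_C-{\Pr}_D\|_{TV},\quad \|\operatorname{avg}_C{\Pr}^*_C-{\Pr}^*_D\|_{TV},\quad \tfrac12\mathbb E|\operatorname{avg}_Ca_C(T)-a_D(T)|\ \le\ N^{-3}.\tag{2}$$

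The first lemma says that a short message rarely changes the evidence by much. It uses the usual direct-sum argument of information complexity [1].

**Lemma 1.** *Let $\mathcal C$ be a family of clusters of equal depth that covers a fraction $\mu$ of the leaves. Suppose that the events $A_C$, $C\in\mathcal C$, are independent given $(\Gamma,T)$. Put $a_C=a_C(T)$, $a'_C=a_C(T,M)$ and $\eta=4H(M)/(\mu N)$. Then, for every $K\ge e^2$,*
$$\text{(a)}\ \ \operatorname{avg}_C{\Pr}_C[a'_C>Ka_C]\le\frac{2\eta}{\ln K},\qquad\text{(b)}\ \ \operatorname{avg}_C\mathbb E(a_C-a'_C)_+\le\sqrt\eta .$$

*Proof.* The function $\psi(x,y)=x\ln(x/y)-x+y$ is nonnegative and homogeneous. The divergence between Bernoulli distributions with means $x$ and $y$ is $\psi(x,y)+\psi(1-x,1-y)\ge\psi(x,y)$. By conditional independence and the chain rule,
$$\sum_C\pi_C\,\mathbb E\psi(a'_C,a_C)\le\sum_CI(\mathbf 1_{A_C};M\mid\Gamma,T)\le I(X^J;M\mid\Gamma,T)=\frac1U\sum_iI(X^i;M\mid\omega,T,X^{<i})\le\frac{H(M)}U .$$
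Since $U\sum_C\pi_C\ge\mu N/4$, we obtain $\operatorname{avg}_C\mathbb E\psi(a'_C,a_C)\le\eta$.

When $a'_C>Ka_C$, we have $\psi(a'_C,a_C)\ge a'_C(\ln K)/2$, which gives (a). Next, $\mathbb E\psi(a'_C,a_C)$ is the divergence between the probability measures with densities $a'_C$ and $a_C$. So (b) follows from the inequalities of Pinsker and Jensen. ∎

***What a cluster knows.*** We say that $T$ *separates* a cluster $D$ if $X_D$ is independent of the other draws given $(\omega,T)$. The independence persists given $(\Gamma,T)$, because $X^{<J}$ splits into a part inside $D$ and a part outside. It also persists if we append to $T$ a function of $\omega$, $T$ and the draws of one side. This is the rectangle property of protocols.

Let $T_C^t$ be the list of packets that cross the link above $C$, in either direction, in rounds $1,\dots,t$. By the rectangle property it separates $C$. If $C$ has depth $k$, then by (1) any list of packets that cross this link has entropy $O(gkN/2^k)$.

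Suppose that $T$ separates $D$ and that $C\subseteq D$. The laws of $(\Gamma,X_D,T)$ under $\Pr_C$ and $\Pr^*_C$ have densities $\mathbf 1_{A_C}/\pi_C$ and $\mathbf 1_{A_C}a_{\bar C}(T)/\pi_C$. Their total variation distance is therefore
$$\mathbb E_C\big(1-a_{\bar C}(T)\big)_+=\mathbb E\big[a_C(T)\,(1-a_{\bar C}(T))_+\big].\tag{3}$$

Let $\Delta_C^t$ be this distance for $(\Gamma,X_C,T_C^t)$, and let $\Psi(k,t)$ be the average of $\Delta^t_C$ over the clusters of depth $k$. When $\Psi(k,t)$ is small, such a cluster cannot tell the common element from its other elements after $t$ rounds.

### 3.2 The Upward Phase

Let $\lambda$ exceed a sufficiently large absolute constant $\lambda_0$. Fix depths
$$1\le k_0<k_1<\dots<k_d=h\qquad\text{with}\qquad k_j\ge\lambda k_{j-1}.$$
Note that $d,\lambda\le h$. Let $\Pi_t$ list, for each round $s\le t$, the packets of round $s$ that leave the sender's cluster of depth $k_{d-s}$. Define
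$$\Phi_t=\operatorname{avg}_C\mathbb E\big(1-a_C(\Pi_t)\big)_+,\qquad\text{where $C$ ranges over the clusters of depth }k_{d-t}.$$

**Lemma 2.** *For $0\le t\le d$, the list $\Pi_t$ contains every packet of rounds $1,\dots,t$ that passes between two clusters of depth $k_{d-t}$. The draws of these clusters are mutually independent given $(\omega,\Pi_t)$. Moreover, $\Phi_d=O(g/\lambda)$.*

*Proof.* The first claim holds because a packet that leaves a cluster also leaves the sender's smaller clusters. The second holds for $t=0$, and $\Phi_0=0$.

Consider $t\ge1$, and write $k=k_{d-t+1}$ and $k'=k_{d-t}$. For $C$ of depth $k$, let $M_C$ be the packets of round $t$ in $\Pi_t$ whose sender is in $C$. By the first claim, $M_C$ is a function of $(\omega,\Pi_{t-1},X_C)$. So the clusters of depth $k$ remain independent given $(\omega,\Pi_t)$, and hence so do their unions of depth $k'$.

Put $a_C=a_C(\Pi_{t-1})$ and $a'_C=a_C(\Pi_t)$. By independence, $a'_C$ depends only on $(\Gamma,\Pi_{t-1},M_C)$. Let $K=2^{k/4}$ and
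$$y_C=\frac{a'_C}{\max\{1,a_C\}}\cdot\mathbf 1[a'_C\le Ka_C],\qquad \bar y_C=\mathbb E[y_C\mid\Gamma,\Pi_{t-1}].$$
Then $0\le y_C\le\min\{a'_C,K\}$, and the $y_C$ are independent given $(\Gamma,\Pi_{t-1})$. Since $\mathbb E[a'_C\mid\Gamma,\Pi_{t-1}]=a_C$, we have $\bar y_C\le1$ and
$$\mathbb E(1-\bar y_C)\le\mathbb E(1-a_C)_++{\Pr}_C[a'_C>Ka_C].$$

Each $y_C$ has conditional variance at most $K$. A cluster $D$ of depth $k'$ has $2^{k-k'}\ge2^{k/2}$ subclusters $C$ of depth $k$. Averaging over them,
$$\mathbb E\big(1-\operatorname{avg}a'_C\big)_+\le\operatorname{avg}\mathbb E(1-\bar y_C)+\mathbb E\big|\operatorname{avg}(y_C-\bar y_C)\big|\le\operatorname{avg}\mathbb E(1-\bar y_C)+2^{-k/8}.$$

Together, the lists $M_C$ over the whole tree have length at most $2^{k'}w_{k'}\mathsf{cost}_t=k'N\mathsf{cost}_t$. By (1) and Lemma 1(a) with $\mu=1$, the average of $\Pr_C[a'_C>Ka_C]$ is $O(g_tk'/k+1/N)$. Using (2), we conclude that
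$$\Phi_t\le\Phi_{t-1}+O(g_t/\lambda+1/N)+2^{-k/8}.$$
The lemma follows by summing over $t$, since $\sum_tg_t\le g$ and $k_j\ge\lambda^j$. ∎

### 3.3 The Downward Phase

After $d$ rounds, even the large clusters have not noticed the common element. If they are slightly smaller than a half of the tree, this remains true for one more round.

**Lemma 3.** *We have $\Psi(k_0,d)=O(g/\lambda)$. If $k_0=\lceil3\log h\rceil$, then also $\Psi(k_0,d+1)=O(g/\lambda)$.*

*Proof.* Let $C$ have depth $k_0$, and let $t\in\{d,d+1\}$. Let $M$ be empty if $t=d$, and the list of packets that enter $C$ in round $d+1$ otherwise.

By Lemma 2, $\Pi_d$ separates $C$, and $M$ is a function of $\omega$, $\Pi_d$ and the draws outside $C$. Thus $(\Pi_d,M)$ separates $C$, and $a:=a_C(\Pi_d)$ equals $a_C(\Pi_d,M)$. Put $b=a_{\bar C}(\Pi_d)$ and $b'=a_{\bar C}(\Pi_d,M)$.

The list $T_C^t$ is a function of $(\omega,X_C,\Pi_d,M)$, and applying a function cannot increase total variation distance. Hence (3) gives
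$$\Delta_C^t\le\mathbb E[a(1-b')_+]\le\mathbb E(a-1)_++\mathbb E(1-b)_++\mathbb E(b-b')_+ .$$
Since $\mathbb Ea=1$, the first term averages to $\Phi_d$ over $C$. By (2) and convexity, the second averages to at most $\Phi_d+2N^{-3}$. The third is zero when $t=d$. When $t=d+1$, Lemma 1(b) for the family $\{\bar C\}$ bounds it by $O(\sqrt{gk_02^{-k_0}})=O(g/h)$. ∎

In later rounds the news may reach the large clusters, but it descends slowly. An outside sender has learned too little about a cluster to know which subcluster it should inform.

**Lemma 4.** *For all $t$ and all depths $k\ge\lambda k'$, we have $\Psi(k,t+1)\le\Psi(k',t)+O(g/\lambda)$.*

*Proof.* Fix $D$ of depth $k'$, and let $T=T_D^t$. For a subcluster $C$ of depth $k$, let $M$ list the packets of round $t+1$ that have their sender outside $D$ and a recipient in $C$.

The list $M$ is a function of $\omega$, $T$ and the draws outside $D$. So $(T,M)$ separates $D$, and $a:=a_C(T)$ equals $a_C(T,M)$. Everything that the nodes of $D$ send in rounds $1,\dots,t+1$ is determined by $(\omega,X_D,T)$. So $T_C^{t+1}$ is a function of $(\omega,X_D,T,M)$.

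Put $b=a_{\bar C}(T)$, $b'=a_{\bar C}(T,M)$ and $K=2^{k/4}$. We use (3) together with $(1-b')_+\le(1-b)_++\min\{1,(b-b')_+\}$ to obtain
$$\Delta_C^{t+1}\le\mathbb E[a(1-b')_+]\le\mathbb E_C(1-b)_++{\Pr}_C[a>K]+K\,\mathbb E(b-b')_+ .$$
We average the three terms over $C\subseteq D$.

- The variable $b=a_{\bar D}(T)$ does not depend on $C$. By (2) and (3), the first term averages to at most $\Delta_D^t+N^{-3}$.
- Apply Lemma 1(a) to the subclusters of $D$, with empty initial transcript and message $T$. Here $\mu=2^{-k'}$ and $\eta=O(gk')$. The second term thus averages to $O(gk'/k)=O(g/\lambda)$.
- The packets of $M$ cross the link above $C$. By Lemma 1(b) for the family $\{\bar C\}$, the third term is $O(2^{k/4}\sqrt{gk2^{-k}})=O(g/k)=O(g/\lambda)$.

Averaging over $D$ proves the lemma. ∎

### 3.4 Putting Everything Together

A cluster that has not noticed the common element before the last round cannot send enough bits about it for the other half to name it.

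**Lemma 5.** *For every depth $k$, we have $\Psi(k,r-1)+O(gk/h)\ge1/4$.*

*Proof.* For $C$ of depth $k$, let $O_C$ be the event that some node of $\bar C$ outputs $J$. Condition on both halves drawing $J$. With probability $1-o(1)$ the input is then legal and $R\cap S=\{J\}$. So some node outputs $J$ with probability at least $2/3-o(1)$. That node lies in one of the two halves, and (2) gives
$$\operatorname{avg}_C{\Pr}^*_C[O_C]\ge1/3-o(1).\tag{4}$$

Let $W$ consist of $T_C^{r-1}$ and the packets that leave $C$ in round $r$, and put $a=a_C(W)$. Since $a$ is a function of $(\Gamma,X_C,T_C^{r-1})$,
$${\Pr}^*_C[a>p]\le\Delta_C^{r-1}+{\Pr}_C[a>p]\le\Delta_C^{r-1}+O(gk/h).$$
The last step is Lemma 1(a) for the family $\{C\}$, with empty initial transcript and message $W$.

Next, $W$ separates $C$. The events $O_C$ and $A_{\bar C}$ are determined by $\Gamma$, $W$ and the draws outside $C$. Therefore
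$${\Pr}^*_C[O_C,\ a\le p]=\frac{\mathbb E\big[a\,\mathbf 1[a\le p]\,\mathbf 1_{O_C}\mathbf 1_{A_{\bar C}}\big]}{\pi_{\bar C}}\le\frac{p\Pr[O_C]}{\pi_{\bar C}}\le\frac{p^2}{U\pi_{\bar C}}\le\frac{8p^2}N .$$
Here $\Pr[O_C]\le p/U$ because at most $p$ values are output, and $J$ is independent of them under $\Pr$. Adding the two bounds and comparing with (4) proves the lemma. ∎

*Proof of Theorem 1.* We make three choices of $d$ and $k_0$. In each, we take $\lambda=\lfloor(h/k_0)^{1/d}\rfloor$, $k_j=k_0\lambda^j$ for $j<d$, and $k_d=h$. If $\lambda\le\lambda_0$, the claimed bound is trivial for small $c$, because $\log N=20h$. Otherwise, $k_{d-1}/h\le1/\lambda$, so the second term of Lemma 5 is $O(g/\lambda)$ at every depth $k\le k_{d-1}$.

**Case 1: $r=2d$.** Take $k_0=1$. Lemma 3 and $d-1$ applications of Lemma 4 give $\Psi(k_{d-1},2d-1)=O(dg/\lambda)$. Lemma 5 then gives $g=\Omega(\lambda/d)=\Omega(\varphi_r/r)$. This also covers $r=1$, since $\varphi_1=\varphi_2$.

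**Case 2: $r=2d+1$.** Take $k_0=\lceil3\log h\rceil$ and start from the second part of Lemma 3. We obtain $\Psi(k_{d-1},2d)=O(dg/\lambda)$, and again $g=\Omega(\lambda/d)=\Omega(\varphi_r/r)$.

**The second bound.** Take $d=r-1$ and $k_0=1$. Lemmas 3 and 5 at depth 1 give $g=\Omega(\lambda)=\Omega((\log N)^{1/(r-1)})$. ∎

## 4 Algorithms on Symmetric Trees

For a link $e$, let $n_e$ be the number of input elements on its lighter side. Define
$$B_e=n_e\log(2N/n_e),\qquad C^*=\max_eB_e/w_e ,$$
with $B_e=0$ if $n_e=0$. On $F_h$ we have $C^*=2$. The following benchmark is the reduction of [10], combined with the full strength of the lower bound for lopsided disjointness.

**Lemma 6.** *If $|R|=|S|$, every protocol for set intersection has cost $\Omega(C^*)$.*

*Proof.* Suppose that Alice holds $a$ elements of a universe of size $au$, and Bob holds an arbitrary subset of it. Pătraşcu [13, Theorem 4] proved that, for fixed $\delta>0$, in a bounded-error disjointness protocol either Alice sends $\delta a\log u$ bits or Bob sends $au^{1-O(\delta)}$ bits. For $u\ge2$ the total is thus $\Omega(a\log u)$.

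Fix a link $e$ with $n_e\ge1$. By symmetry, assume that its lighter side holds at least $n_e/2$ elements of $R$. The other side then holds at least $N/4$ elements of $S$. Embed an instance with $a=\lceil n_e/8\rceil$ and $u=\lfloor N/(4a)\rfloor$, and pad it with distinct dummy values. Simulating the two sides of $e$ decides disjointness with $O(w_e\cdot\mathsf{cost}+1)$ expected bits. (The round numbers in the headers pay for skipping silent rounds.) Hence $w_e\cdot\mathsf{cost}=\Omega(B_e)$. ∎

**Theorem 2.** *Let $G$ be a symmetric tree, let $N\ge(3|V_C|)^{16}$, and let $r,d\ge1$ be fixed. The following protocols exist and are correct with high probability.*

*(a) Under the promise $|R\cap S|\le N^{0.99}$, an $r$-round protocol of cost $O(\varphi_rC^*)$.*

*(b) With no promise, a $(3d-2)$-round protocol of cost $O(\varphi_{2d}C^*)$, and a $3d$-round protocol of cost $O(\varphi_{2d+1}C^*)$.*

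*(c) On $F_h$ and with no promise, an $O(\log\log N)$-round protocol of cost $O(1)$.*

We assume throughout that $N$ is large. Every failure event below has probability $\exp(-N^{\Omega(1)})$, and messages always have length $N^{O(1)}$. So failures do not affect the bounds on expected cost.

### 4.1 Reduction to Equal Machines

Let $q=2^\ell$ be the largest power of two with $q^8\le N$. Let $m=\lceil N/q\rceil$ and $P=|V_C|$, so that $q\ge2P(P+1)$. We divide the input among $q$ virtual *machines*, each with at most $m$ elements.

Node $v$ hosts $\lfloor N_v/m\rfloor$ full machines. This leaves fewer than $Pm$ elements and at most $P+1$ machines. A heaviest node $v^*$ hosts these machines, and we assign the leftover elements to them. Since $N_{v^*}\ge(P+1)m$, every node $v$ hosts at most $2N_v/m$ machines.

Our protocols send all elements verbatim in their first round. A leftover element can therefore go directly to the destination that its machine would choose. Its route lies within the path to $v^*$ and the path from $v^*$ to that destination. The paths to $v^*$ put at most $\min\{n_e,Pm\}$ elements on a link $e$, and $Pm\le N^{0.99}$. They add $O(C^*)$ to the cost, because
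$$\min\{n_e,N^{0.99}\}\cdot\log N=O(B_e).\tag{5}$$

Number the machines $0,\dots,q-1$ in the left-to-right order of their hosts. A *block* of depth $k$ is one of the $2^k$ consecutive runs of $q/2^k$ machines. Let $s_e$ be the smaller of the numbers of machines on the two sides of $e$, and put
$$L_e(k)=m\min\{s_e,q/2^k\}.$$
We call a round an *$(x,k)$-round* if every machine sends and receives $O(xm)$ bits, and every packet stays inside a block of depth $k$.

**Lemma 7.** *An $(x,k)$-round puts $O(xL_e(k))$ bits on link $e$. Moreover, $(k+1)L_e(k)=O(B_e)$ for every $k$. The sum of $(k+1)L_e(k)$ over $k\in\{0,1,2,4,8,\dots\}$ is also $O(B_e)$.*

*Proof.* A packet that crosses $e$ has its sender or a recipient among the $s_e$ machines. Its sender also lies in a block that has machines on both sides of $e$. There are at most two such blocks, since the machines on one side form an interval. This proves the first claim.

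For the other claims, assume $s_e\ge1$ and let $\kappa=\log(q/s_e)$. We have $L_e(k)=ms_e$ for $k\le\kappa$, and $L_e(k)=ms_e2^{\kappa-k}$ for $k>\kappa$. Each term, and also the stated sum, is therefore $O(ms_e(\kappa+1))$. This is $O(B_e)$ because $ms_e\le2n_e$ and $mq\le2N$. ∎

### 4.2 The Algorithm

Fix depths $0\le k_0<\dots<k_d=\ell$ with $k_j\le\Lambda(k_{j-1}+1)$. Parts (a) and (b) use two choices.

- *Even:* $k_0=0$, $\Lambda=\ell^{1/d}$, and $k_j=\lfloor\Lambda^j\rfloor$ for $j\ge1$. Here $\Lambda=O(\varphi_{2d})$.
- *Odd:* $k_0=\lfloor(\log\ell)/(2d)\rfloor$, $\Lambda=(\ell/k_0)^{1/d}$, and $k_j=\lfloor k_0\Lambda^j\rfloor$. Here $\Lambda=O(\varphi_{2d+1})$.

**Lanes and agents.** A random function assigns each domain value to one of $q$ *lanes*, which are processed in parallel. An *item* is an element tagged with $R$ or $S$. Let $n$ be the least power of two with $n\ge2m$. By a Chernoff bound, each machine has at most $n/q$ items in each lane.

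In lane $z$, the *agent* of a block of depth $k$ is the machine in the block whose number is $z$ modulo $q/2^k$. Each machine is thus an agent of depth $k$ in $2^k$ lanes. A *$j$-agent* is an agent of depth $k_j$. Its *parent* is the $(j-1)$-agent of the enclosing block.

**Fingerprints.** Attach an independent random string to each value $a$. For $1\le j<d$, let $f_j(a)$ be its first $\log n+4k_j$ bits, and let $f_d(a)=a$. In the odd case, let $f_0(a)$ be its first $\log n+\lceil2\log\ell\rceil$ bits, which is at least $\log n+4k_0$ bits. Each $f_{j+1}$ determines $f_j$.

Within a lane, the items with the same value of $f_j$ form a class. The *$j$-status* of an item is:

- *dead*, if its class lacks one of the two tags;
- *paired*, if its class has exactly one item of each tag;
- *crowded*, otherwise.

Dead items stay dead as $j$ grows. At $j=d$, the items that are not dead are exactly the common elements.

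For $j<d$, with high probability at most $\sigma_j=8n/2^{4k_j}$ items of a lane lie in classes that contain two distinct values. To see this, expose the fingerprints of the at most $n$ values one at a time. Each repeats an earlier one with probability at most $2^{-4k_j}$. As $n2^{-4k_j}\ge q^2$, a Chernoff bound gives at most $2n2^{-4k_j}$ repeats. Each repeat accounts for at most four items.

**Steps.** Each of the following steps takes one round.

- $\mathrm{Up}(j)$. Each $j$-agent sends its parent the multiset of tagged $f_j$-fingerprints of the items in its block.
- $\mathrm{Down}(j)$. The parent returns the latest status it knows for each entry of that multiset.
- $\mathrm{Meet}$ (odd case only). The $0$-agents multicast their tagged $f_0$-fingerprints to each other, and so learn the $0$-status of their items.
- $\mathrm{Refine}(j)$. Each $j$-agent knows the $f_{j+1}$-fingerprints and the $j$-status of its items. It multicasts to the other $j$-agents the tagged $f_{j+1}$-fingerprints of its crowded items. It also multicasts the syndrome $Z_jy$, where $y$ is the sum modulo 2 of the unit vectors indexed by the $f_{j+1}$-fingerprints of its paired items.
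- $\mathrm{Collect}$. Each $(d-1)$-agent of lane $z$ sends its items that are not known to be dead, verbatim, to machine $z$.

Here $Z_j$ is a fixed binary matrix that is injective on vectors of weight at most $\sigma_j$. If $f_{j+1}$ has a range of size $Q$, a union bound for a random matrix shows that $O(\sigma_j\log(2+Q/\sigma_j))=O(\sigma_jk_{j+1})$ rows suffice. Fingerprint filters [15] and syndromes for set reconciliation [12] are both standard tools.

> **Algorithm 1 (arbitrary intersections)**
> 1. Run $\mathrm{Up}(d),\dots,\mathrm{Up}(1)$.
> 2. If $k_0>0$, run $\mathrm{Meet}$ and $\mathrm{Refine}(0)$.
> 3. For $j=1,\dots,d-1$, run $\mathrm{Down}(j)$ and $\mathrm{Refine}(j)$.
> 4. The $(d-1)$-agents output their elements that are not dead.

> **Algorithm 2 (small intersections)**
> 1. Run $\mathrm{Up}(d),\dots,\mathrm{Up}(1)$.
> 2. If $k_0>0$, run $\mathrm{Meet}$.
> 3. Run $\mathrm{Down}(1),\dots,\mathrm{Down}(d-1)$, and then $\mathrm{Collect}$.
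> 4. Each machine outputs the elements that it collected with both tags.

### 4.3 Analysis

**Lemma 8.** *After $\mathrm{Refine}(j)$, every $j$-agent knows the $(j+1)$-status of its items.*

*Proof.* The crowded classes are listed in full, so the status of their items can be computed directly. For the paired classes, consider the sum of the vectors $y$ over the $j$-agents. A pair that agrees on $f_{j+1}$ cancels, and different classes use different coordinates. The support of the sum is therefore the set of fingerprints of the paired items that now die. There are at most $\sigma_j$ of these, so the sum of the syndromes determines the support. ∎

*Proof of Theorem 2.* We first bound the traffic of each step. Headers take $O(q^3\log N)$ bits per round, which is negligible compared with $m\ge q^7$. A multiset of at most $s$ values from a range of size $Q$ takes $O(s\log(2+Q/s))$ bits.

- In $\mathrm{Up}(j)$ and $\mathrm{Down}(j)$, each message has $O(k_jn/2^{k_j})$ bits. A machine handles $2^{k_j}$ messages as a child and as many as a parent. These are thus $(k_j,k_{j-1})$-rounds.
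- In $\mathrm{Refine}(j)$, each message has $O(\sigma_jk_{j+1})$ bits, and a machine receives at most $4^{k_j}$ messages. Since $k_{j+1}4^{-k_j}\le\Lambda2^{-k_j}$, this is a $(\Lambda2^{-k_j},0)$-round.
- In $\mathrm{Meet}$, a machine receives $O(n\log\ell)$ bits in each of $2^{k_0}$ lanes. Since $2^{k_0}\log\ell=O(\Lambda)$, this is a $(\Lambda,0)$-round.

By Lemma 7, each of these steps costs $O(\Lambda C^*)$.

**Part (b).** After line 2 of Algorithm 1, the $0$-agents know the $1$-status of their items. For $k_0=0$, this is because the single $0$-agent of a lane sees all its $f_1$-fingerprints. Induction with Lemma 8 shows that the $(d-1)$-agents finally know the $d$-status. They hold their items verbatim, so the output is correct. The even and odd choices take $3d-2$ and $3d$ rounds.

**Part (a).** Part (b) covers $r\le2$. Algorithm 2 takes $2d$ or $2d+1$ rounds, and it is correct because common elements never die. It remains to bound the cost of $\mathrm{Collect}$.

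Each machine sends and receives $O(m)$ items in this step. So $O(\min\{n_e,N^{0.99}\})$ common items cross $e$, and by (5) they take $O(B_e)$ bits.

Given the lanes and the fingerprints of $S$, the elements of $R\setminus S$ survive independently, each with probability at most $1/\ell$. The same holds with $R$ and $S$ exchanged. Hence, in each lane, $O(n/(q\ell))$ false survivors originate from each machine. At $O(\ell)$ bits each, they form a $(1,0)$-round. In total, $\mathrm{Collect}$ costs $O(C^*)$.

**Part (c).** For large $h$, the tree $F_h$ satisfies the hypothesis on $N$. Run Algorithm 1 with the depths $0,1,2,4,\dots,\ell$ and $\Lambda=2$. It takes $\tau=O(\log\ell)$ rounds. Since $k_0=0$, the constants in the traffic bounds do not depend on the number of depths. By Lemma 7, these bounds sum over all steps to $O(B_e)$ on link $e$.

We now pipeline the steps. Split the domain at random into $\tau$ batches, so that each machine has at most $2m/\tau$ elements in each batch. Start batch $i$ in round $i$, using $\lceil2m/\tau\rceil$ in place of $m$. All traffic bounds shrink by a factor $\Theta(\tau)$, and the Chernoff bounds still apply. In any round, different batches execute different steps, so $e$ carries $O(B_e/\tau)$ bits. The leftover elements travel to $v^*$ in one preliminary round. The total cost of the $2\tau$ rounds is $O(C^*)=O(1)$. ∎

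### 4.4 Discussion on Large Intersections

Theorems 1 and 2, together with Lemma 6, give Table 1. For $r\le4$, part (b) matches the lower bound with no promise. For $r\ge5$ and unrestricted intersections, our bounds do not meet. As $r$ grows, the exponent of $\log N$ lies between about $2/r$ and about $3/r$. The difference comes from the $\mathrm{Refine}$ rounds, and we do not know whether they are necessary.

## 5 Related work

The closest work is [10], whose model, problem and cut reduction we use. Hu and Koutris [9] later extended its protocols to binary joins on symmetric trees, and Frisk and Koutris [8] studied queries on stars with heterogeneous machines. We know of no tradeoff between rounds and bits in this line of work. Theorem 1 is consistent with optimality results that count tuples, since the cheap protocol on $F_h$ sends far less than a tuple per element across the top links. The multi-round lower bounds of [2] for the MPC model restrict what messages may contain, whereas ours do not.

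For two parties with sets of size $k$, Sağlam and Tardos [14] showed that $r$-round disjointness takes $\Theta(k\log^{(r)}k)$ bits. A logarithmic loss in one round is therefore familiar, and the new behavior starts at two rounds. Brody et al. [6] find the whole intersection with $O(k\log^{(r)}k)$ bits in $O(r)$ rounds. Huang et al. [11] proved a steeper tradeoff when the error probability is very small. Our bounds hold at constant error.

Braverman and Oshman [5] proved a tradeoff between rounds and bits on a shared blackboard, for deciding whether many sets have an element common to all of them. Their problem and cost measure differ from ours. The proof of Lemma 2 can be read as a blackboard argument in which the players merge after every round. Lemma 4 relies on the limited bandwidth *into* a cluster, which a blackboard does not have. In the network model of Chattopadhyay et al. [7], every vertex can compute and messages travel one hop per round, so the effect studied here does not arise. Confining each round to nested blocks of machines, as in Section 4.1, is also the idea behind network-oblivious algorithms [3].

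## 6 Conclusion

On symmetric trees, no fixed number of rounds brings set intersection within a factor $(\log N)^{o(1)}$ of the optimal cost in bits. On the fat tree $F_h$, a constant factor takes $\Theta(\log\log N)$ rounds.

Two questions remain. The first is the exact exponent for large intersections with five or more rounds. The second is whether Theorem 1 holds for protocols that only decide whether $R\cap S$ is empty. Lemmas 2–4 apply to such protocols unchanged, but Lemma 5 uses the fact that the common element must be named.

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[2] P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. In *PODS*, 2013.

[3] G. Bilardi, A. Pietracaprina, G. Pucci, M. Scquizzato, and F. Silvestri. Network-oblivious algorithms. *JACM*, 2016.

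[4] S. Blanas, P. Koutris, and A. Sidiropoulos. Topology-aware parallel data processing: Models, algorithms and systems at scale. In *CIDR*, 2020.

[5] M. Braverman and R. Oshman. A rounds vs. communication tradeoff for multi-party set disjointness. In *FOCS*, 2017.

[6] J. Brody, A. Chakrabarti, R. Kondapally, D. P. Woodruff, and G. Yaroslavtsev. Beyond set disjointness: The communication complexity of finding the intersection. In *PODC*, 2014.

[7] A. Chattopadhyay, M. Langberg, S. Li, and A. Rudra. Tight network topology dependent bounds on rounds of communication. In *SODA*, 2017.

[8] S. Frisk and P. Koutris. Parallel query processing with heterogeneous machines. arXiv:2501.08896, 2025.

[9] X. Hu and P. Koutris. Topology-aware parallel joins. *Proc. ACM Manag. Data*, 2(2), Article 97, 2024.

[10] X. Hu, P. Koutris, and S. Blanas. Algorithms for a topology-aware massively parallel computation model. In *PODS*, 2021. arXiv:2009.11463.

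[11] D. Huang, S. Pettie, Y. Zhang, and Z. Zhang. The communication complexity of set intersection and multiple equality testing. In *SODA*, 2020.

[12] Y. Minsky, A. Trachtenberg, and R. Zippel. Set reconciliation with nearly optimal communication complexity. *IEEE Trans. Inf. Theory*, 2003.

[13] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 2011. Theorem numbering as in arXiv:1010.3783.

[14] M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. In *FOCS*, 2013.

[15] P. Sanders, S. Schlag, and I. Müller. Communication efficient algorithms for fundamental big data problems. In *IEEE BigData*, 2013.
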